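\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Q{{\cal Q}}
\def\C{{\cal C}}
\def\bB{\boldsymbol{B}}
\def\bphi{\boldsymbol{\phi}}
\def\up{^{\uparrow}}
\def\EndProof{\hfill {\scriptsize $\Box$}\bigskip}
\def\EndExample{\hfill {\scriptsize $\blacksquare$}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{{\sc Shapley Values: Exact Permutation Rules\\ for Interactions of Any Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mayer and W\"uthrich proved that one permutation and its reverse give the exact Shapley values if all interactions have order at most two. They also showed that this rule has the additive recovery property: every additive component of any value function receives its correct total. We extend their result to all orders by giving real weights to the permutations, and we determine how many permutations are needed, including the leading constant. For $q$ players and fixed $m\ge1$, the minimum is $q^m/m!+O(q^{m-1/3})$ for order $2m+1$ and $2q^m/m!+O(q^{m-1/3})$ for order $2m+2$. We also count value function evaluations. For the orders $3,4,7,8,11,12,\ldots$, rules with additive recovery asymptotically attain the lower bound that holds for all exact methods. For the other orders they come within a factor $2+o(1)$ of it.
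\end{abstract}

\section{Introduction}

Shapley \cite{Shapley} values divide the payoff of a cooperative game among its players. In machine learning they divide a prediction among the feature components; see Lundberg--Lee \cite{LundbergLee}. Let $\Q=\{1,\ldots,q\}$, $q\ge2$, be the set of players, and let $\nu$ be a real value function on the coalitions $\C\subseteq\Q$ with $\nu(\emptyset)=0$. There are unique coefficients $a_T$, the dividends of Harsanyi \cite{Harsanyi}, such that
\begin{equation}\label{dividends}
\nu(\C)=\sum_{\emptyset\ne T\subseteq\C}a_T,
\qquad\text{and the Shapley values are}\qquad
\phi_j=\sum_{T\ni j}\frac{a_T}{|T|}.
\end{equation}
The value function has {\it order at most $k$} if $a_T=0$ for $|T|>k$. Order at most two is the case of a bilinear form. A rule for approximating $\bphi=(\phi_j)_{j=1}^q$ is {\it exact of order $k$} if it returns $\bphi$ for all value functions of order at most $k$.

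The order of a value function is rarely known, so it also matters what a rule does beyond order $k$. Suppose that $\nu(\C)=\sum_l\nu_l(\C\cap{\cal G}_l)$ for a partition $({\cal G}_l)_l$ of $\Q$. A rule $(\widehat\phi_j)_{j=1}^q$ has the {\it additive recovery property} if, for every such $\nu$ and regardless of its order,
\begin{equation}\label{recovery}
\sum_{j\in{\cal G}_l}\widehat\phi_j=\sum_{j\in{\cal G}_l}\phi_j\qquad\text{for all $l$.}
\end{equation}
Such a rule is efficient, that is, its values sum to $\nu(\Q)$, and it gives zero to dummy players.

\paragraph{PermutationSHAP}
For a permutation $\pi=(\pi_1,\ldots,\pi_q)$ of $\Q$, let $\C_{\pi,j}$ be the set of players that precede $j$, and set
\[
\bB_\pi=\big(\nu(\C_{\pi,j}\cup\{j\})-\nu(\C_{\pi,j})\big)_{j=1}^q .
\]
The average of $\bB_\pi$ over all permutations is $\bphi$, which suggests sampling them; see Castro et al.~\cite{Castro}. Write $\rho(\pi)$ for the reverse of $\pi$. Mayer--W\"uthrich \cite[Propositions 3.1 and 4.4]{MW} proved that $(\bB_\pi+\bB_{\rho(\pi)})/2$ is exact of order two, as had been stated in Lundberg's SHAP manual, and that it satisfies \eqref{recovery}. Yang et al.~\cite{Yang} use designs of $q(q-1)$ permutations, which are exact for some special classes of games.

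\paragraph{Coalition rules}
Higher orders have mainly been treated without permutations. Fumagalli et al.~\cite{PolySHAP,OddSHAP} showed that, under paired sampling, a polynomial regression of odd order gives the same Shapley values as one of the next order. Hu--Wang \cite{HuWang} found exact formulas for every order that use only very small and very large coalitions, and Zhou et al.~\cite{Zhou} reached order four with fractional factorial designs. The strongest result known to us is due to Uribarri--Matakos \cite{UM}. They proved a lower bound $R(q,k)$ on the number of evaluations of any method that is exact of order $k$, and their end-layer rules attain it within a factor $1+O(1/q)$. These rules do not satisfy \eqref{recovery}. Beyond order $k$ they are not efficient, and the shift that restores efficiency gives credit to dummy players; see \cite[Theorem 4 and Table 2]{UM}.

\paragraph{Min-wise independence}
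A convex combination of vectors $\bB_\pi$ is exact of order $k$ precisely if, up to reversal, its permutations form a $k$-restricted min-wise independent family in the sense of Broder et al.~\cite{Broder}. Such a family has $\Omega(q^{\lfloor(k-1)/2\rfloor})$ members, by results of Norin (see Matou\v{s}ek--Stojakovi\'c \cite{MS}) and Itoh et al.~\cite{ITT}. The general upper bound recorded in \cite{MS} is of order $q^k$; see also Iurlano--Raidl \cite{IR}. Tarui et al.~\cite{TIT} obtained $O(q\log^2q)$ for $k=3$, and Bargachev \cite{Bargachev} carried this over to $k=4$.

\paragraph{Contributions}
We study combinations of the vectors $\bB_\pi$ with real weights that sum to one. These are exactly the linear rules with the additive recovery property.
(1) We give a closed-form rule with $O(q^m)$ permutations that is exact of order $2m+2$. For $m=0$ it is the paired rule of \cite{MW}.
(2) Our main result, Theorem \ref{main}, determines the minimal number $N(q,k)$ of permutations for exactness of order $k$:
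\[
N(q,2m+1)=\frac{q^m}{m!}+O(q^{m-1/3}),\qquad
N(q,2m+2)=\frac{2q^m}{m!}+O(q^{m-1/3}).
\]
The upper bounds are new. The lower bounds follow from the known rank argument.
(3) Theorem \ref{evaluations} gives rules with additive recovery that use $(1+o(1))R(q,k)$ evaluations if $k\equiv0,3\pmod 4$, and at most $(2+o(1))R(q,k)$ evaluations otherwise.

\medskip

Two remarks delimit these results. First, some of our weights are negative, so we do not settle the corresponding question for probability weights. Second, the order is fixed while $q$ grows, and all constants in $O(\cdot)$ depend on the order only.

\bigskip

{\bf Organization.} Section \ref{sec weighted} introduces the Weighted PermutationSHAP and the closed-form rule. Section \ref{sec order} determines the number of permutations. Section \ref{sec recovery} treats additive recovery, evaluations and sampling, and Section \ref{sec conclusions} concludes. The technical proofs are collected in the appendix.

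\section{Weighted PermutationSHAP}\label{sec weighted}

\subsection{Weightings and shares}

We write permutations as words. For a set $A$ of players, $A\up$ and $A^\downarrow$ list $A$ in increasing and in decreasing order. A {\it weighting} of a set $U$ of players is a formal real linear combination $w=\sum_\pi w_\pi\,\pi$ of the permutations of $U$. Its {\it mass} is $\sum_\pi w_\pi$, and its {\it size} $|w|$ is the number of non-zero weights. Juxtaposition denotes concatenation of words, extended linearly to weightings of disjoint sets. A weighting of $\Q$ defines the `Weighted PermutationSHAP'
\[
\widehat{\bphi}^{\,w}=\sum_\pi w_\pi\bB_\pi .
\]
For $j\in T\subseteq U$, define the {\it share} of $j$ in $T$ by
\[
s_w(T,j)=\sum_\pi w_\pi\,{\bf 1}\{\text{$j$ is the last member of $T$ in $\pi$}\}.
\]
The shares in any non-empty set $T$ add up to the mass of $w$. From \eqref{dividends} we get $\widehat\phi^{\,w}_j=\sum_{T\ni j}a_Ts_w(T,j)$. Hence $w$ is exact of order $k$ if and only if
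\begin{equation}\label{exact}
s_w(T,j)=\frac1{|T|}\qquad\text{for all $j\in T\subseteq\Q$ with $|T|\le k$.}
\end{equation}
In this case $w$ has mass one, and for every value function
\begin{equation}\label{error}
\widehat\phi^{\,w}_j-\phi_j=\sum_{T\ni j,\ |T|>k}a_T\left(s_w(T,j)-\frac1{|T|}\right).
\end{equation}
Thus a player who takes part in no interaction of order above $k$ receives the exact Shapley value. This extends \cite[Proposition 4.2]{MW}. Note also that deleting some players from all permutations preserves \eqref{exact} for the remaining ones and does not increase the size.

\subsection{Pairing}

The {\it paired version} of $w$ is $\overline w=\frac12\sum_\pi w_\pi(\pi+\rho(\pi))$. For equal weights, the next statement is due to Bargachev \cite{Bargachev}.

\begin{prop}\label{pairing}
If $k$ is odd and $w$ is exact of order $k$, then $\overline w$ is exact of order $k+1$.
\end{prop}

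A single permutation is exact of order one, so the case $k=1$ is \cite[Proposition 3.1]{MW}.

\subsection{A closed-form rule}

Pairing a second time changes nothing. To gain further orders, we interpolate between a uniform random permutation and a fixed one and apply Richardson extrapolation. Let $u_F$ be the average of all permutations of $F$, with $u_\emptyset$ the empty word. For $c\in\R$ set
\begin{equation}\label{Pc}
P_c=\sum_{(F,M,H)}\left(\frac{1-c}2\right)^{|F|+|H|}c^{|M|}\;u_F\,M\up\,u_H,
\end{equation}
where the sum runs over all partitions of $\Q$ into a front part $F$, a middle part $M$ and a back part $H$, each possibly empty. For $r\ge0$ define
\begin{equation}\label{Wr}
W_r=\left.\prod_{h=1}^r\left(1-\frac{c}{2h+1}\,\frac{d}{dc}\right)\overline{P_c}\;\right|_{c=1}.
\end{equation}
We say that $j$ has {\it rank} $i$ in $T$ if it is the $i$-th smallest member of $T$.

\begin{prop}\label{explicit}
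The weighting $W_r$ is exact of order $2r+2$, and $|W_r|\le2\sum_{i=0}^r(i+1)q^i$. If $j$ has rank $i$ in a set $T$ of size $t$, then $e_r(t,i)=s_{W_r}(T,j)-1/t$ depends only on $r$, $t$ and $i$, and
\begin{equation}\label{error bound}
|e_r(t,i)|\le2\prod_{h=1}^r\left(1+\frac t{2h+1}\right).
\end{equation}
Moreover, $e_r(2r+3,i)$ takes the same value for all odd $i$.
\end{prop}

The weights of $W_r$ grow with $q$ if $r\ge1$. By \eqref{error bound}, the error caused by an interaction of a given size does not.

\begin{example}[order four]\normalfont\label{ex four}
The weighting $W_0$ is the paired version of $(1,\ldots,q)$. The weighting $W_1$ is the paired version of
\[
\left(1-\frac q3\right)\Q\up+\frac16\sum_{a=1}^q\Big(a\,(\Q\setminus\{a\})\up+(\Q\setminus\{a\})\up\,a\Big).
\]
Each player is moved once to the front and once to the back. The shares of $W_1$ are equal in every set of at most four players. In a set of five players they are $(\frac16,\frac14,\frac16,\frac14,\frac16)$, listed by rank.
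\EndExample
\end{example}

\section{Interactions of order $k$}\label{sec order}

\subsection{The minimal number of permutations}

Let $N(q,k)$ be the smallest size of a weighting of $\Q$ that is exact of order $k$. The following bound uses the argument of Rao \cite{Rao} for orthogonal arrays. Bounds of this type are known for min-wise independent families \cite{ITT,MS}; we only observe that the signs of the weights play no role.

\begin{prop}\label{lower}
For $m\ge0$,
\[
N(q,2m+1)\ge\sum_{i=0}^m\binom{q-1}{i},\qquad N(q,2m+2)\ge2\sum_{i=0}^m\binom{q-2}{i}.
\]
\end{prop}

In particular $N(q,2)=2$. Propositions \ref{explicit} and \ref{lower} give $N(q,k)=\Theta(q^{\lfloor(k-1)/2\rfloor})$, but their constants differ by a factor of at least $(m+1)!$. Our main theorem closes this gap.

\begin{theo}\label{main}
Fix $m\ge1$. As $q\to\infty$,
\[
N(q,2m+1)=\frac{q^m}{m!}+O(q^{m-1/3}),\qquad
N(q,2m+2)=\frac{2q^m}{m!}+O(q^{m-1/3}).
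\]
For order $2m+2$, a paired weighting achieves this size.
\end{theo}

So pairing is asymptotically optimal at every even order. It also follows that any improvement of the leading term of Proposition \ref{lower} for min-wise independent families has to use the non-negativity of their weights.

\subsection{The construction}

A weighting is {\it $k$-pure}, $k\ge2$, if all its shares vanish in sets of fewer than $k$ players. It then has mass zero, and adding it to another weighting changes \eqref{exact} only for $|T|=k$.

Divide the players into consecutive blocks $A_1<\cdots<A_K$ of equal size $b$. For a set $T$, let $J(T)$ be the set of indices of the blocks that it meets. The {\it pattern} of $T$ is the sequence $\sigma=(\sigma_1,\ldots,\sigma_r)$ of the non-zero numbers among $|T\cap A_1|,\ldots,|T\cap A_K|$. A $k$-pure weighting is {\it regular} if, for $|T|=k$, its share $s(T,j)$ depends only on the pattern of $T$ and the rank of $j$.

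Now let $k=2m+1$. A pattern is {\it critical} if it consists of $m$ entries $2$ and one entry $1$, in any order. A set with such a pattern is also called critical. It consists of $m$ pairs and one {\it lone member}. The next proposition shows that only the shares of the lone members are expensive to correct.

\begin{prop}\label{completion}
Let $m\ge1$, $k=2m+1$ and $q=L^3$ for an integer $L\ge k$, and take $L$ blocks of size $L^2$. Let $G$ be a regular $k$-pure weighting of $\Q$ that gives share $1$ to the lone member of every critical set. Then there are $\gamma\in\R$ and a weighting $v$ of size $O(L^{3m-1})$ such that $v-\gamma G$ is exact of order $k$.
\end{prop}

The proof starts from $W_{m-1}$ and removes the errors pattern by pattern. The saving comes from making corrections for many disjoint groups of blocks within the same permutations. For Theorem \ref{main} we then construct a weighting $G$ that spends essentially one permutation on each choice of $m$ players from distinct blocks. Both proofs are in the appendix.

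\section{Additive recovery property}\label{sec recovery}

The following characterization is a form of Weber's \cite{Weber} description of random order values, without his monotonicity axiom.

\begin{prop}\label{characterization}
A rule that is linear in $\nu$ has the additive recovery property if and only if it equals $\widehat{\bphi}^{\,w}$ for a weighting $w$ of mass one.
\end{prop}

In particular, the rules of Proposition \ref{explicit} and Theorem \ref{main} satisfy \eqref{recovery}. We next ask what this property costs in evaluations of $\nu$. Different permutations can visit the same coalition, and their weights can cancel. Define the {\it flow} of $w$ by $f_w(\C,j)=\sum_{\pi:\,\C_{\pi,j}=\C}w_\pi$ for $j\notin\C$, so that
\begin{equation}\label{flow form}
\widehat\phi^{\,w}_j=\sum_{\C\not\ni j}f_w(\C,j)\,\big(\nu(\C\cup\{j\})-\nu(\C)\big).
\end{equation}
Let ${\rm cost}(w)$ be the number of distinct coalitions that occur as $\C$ or $\C\cup\{j\}$ with $f_w(\C,j)\ne0$.

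Uribarri--Matakos \cite[Theorem 1]{UM} proved the following for $2\le k\le q$. Every deterministic method that is exact of order $k$, adaptive or not, evaluates at least $R(q,k)$ coalitions, where $\nu(\emptyset)$ is treated as unknown and
\[
R(q,2m+1)=\sum_{i=0}^{m+1}\binom qi,\qquad R(q,2m+2)=2\sum_{i=0}^{m+1}\binom{q-1}i .
\]
As \eqref{flow form} involves only differences of $\nu$, every exact weighting has ${\rm cost}(w)\ge R(q,k)$. The weighting of Theorem \ref{main} has cost at most $(m+1+o(1))R(q,k)$. Another choice of $G$ in Proposition \ref{completion} does better.

\begin{theo}\label{evaluations}
Fix $k\ge3$. Set $\kappa=1$ if $k\equiv0,3\pmod4$, and $\kappa=2$ otherwise. For every $q$ there is a weighting $w$ that is exact of order $k$, hence has the additive recovery property, and satisfies
\[
{\rm cost}(w)\le\big(\kappa+O(q^{-1/3})\big)\,R(q,k).
\]
\end{theo}

For example, $(1+o(1))q^2/2$ evaluations suffice for order three and $(1+o(1))q^2$ for order four. To leading order, no exact method needs fewer, with or without additive recovery.

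\begin{example}[Example \ref{ex four}, continued]\normalfont
Take $q=6$, and let $\nu(\C)=1$ if $\{1,\ldots,5\}\subseteq\C$ and $\nu(\C)=0$ otherwise. This value function has order five, and player $6$ is a dummy. Table \ref{tab} compares $W_1$ with the end-layer rule $H(2,2)$, whose values follow from \cite[Theorem 4]{UM}. Both rules are exact of order four. Only $W_1$ gives the correct totals to the components $\{1,\ldots,5\}$ and $\{6\}$, although its individual values are not the closest ones.
\EndExample
\end{example}

\begin{table}[htb]
\begin{center}
{\small
\begin{tabular}{|l||ccccc|c|}
\hline
&$j=1$&$j=2$&$j=3$&$j=4$&$j=5$&$j=6$\\\hline\hline
Shapley values&$1/5$&$1/5$&$1/5$&$1/5$&$1/5$&$0$\\
$H(2,2)$&$1/6$&$1/6$&$1/6$&$1/6$&$1/6$&$0$\\
$H(2,2)$, shifted to be efficient&$7/36$&$7/36$&$7/36$&$7/36$&$7/36$&$1/36$\\
Weighted PermutationSHAP $W_1$&$1/6$&$1/4$&$1/6$&$1/4$&$1/6$&$0$\\\hline
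\end{tabular}}
\end{center}
\caption{Rules of order four applied to an interaction of order five.}\label{tab}
\end{table}

Every weighting also has a sampling version. For a bijection $\tau$ of $\Q$, let $\tau w$ be $w$ with the players relabeled by $\tau$. Draw $\tau_1,\ldots,\tau_n$ independently and uniformly, and set $\widehat{\bphi}^{(n)}=\frac1n\sum_{i=1}^n\widehat{\bphi}^{\,\tau_iw}$. For $w=W_0$ this is the Paired-Sampling PermutationSHAP of \cite{MW}.

\begin{cor}
Let $w$ be exact of order $k$, and let $\nu$ be arbitrary. Then $\widehat{\bphi}^{(n)}$ is unbiased, every realization satisfies \eqref{recovery}, and
\[
\sqrt n\,\big(\widehat{\bphi}^{(n)}-\bphi\big)\Longrightarrow{\cal N}(\boldsymbol 0,\Sigma_w)\qquad\text{as $n\to\infty$.}
\]
The matrix $\Sigma_w$ depends on $\nu$ only through the dividends $a_T$ with $|T|>k$. Its $j$-th row and column vanish if $a_T=0$ for all such $T$ containing $j$.
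\end{cor}

\noindent{\bf Proof.} Each relabeled permutation is uniform and $w$ has mass one, which gives unbiasedness. Each $\tau w$ is exact of order $k$. The other claims follow from Proposition \ref{characterization}, the central limit theorem and \eqref{error}.
\EndProof

\section{Conclusions}\label{sec conclusions}

The exactness of the paired PermutationSHAP for bilinear forms is the first case of a result that holds for all orders. Asymptotically, $q^m/m!$ weighted permutations are necessary and sufficient for order $2m+1$, and twice as many for order $2m+2$. The resulting rules keep the additive recovery property, and their sampling versions are unbiased and asymptotically normal. For $k\equiv0,3\pmod4$, additive recovery requires no extra evaluations to leading order.

We do not know whether the factor two in Theorem \ref{evaluations} is needed for the other orders, or whether $O(q^m)$ permutations suffice with non-negative weights. We also make no claim that the variance is smaller than that of paired sampling when interactions above order $k$ dominate.

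\appendix

\section{Proofs}

For a fixed player $j$, let $x(\pi)\in\{0,1\}^{\Q\setminus\{j\}}$ be the indicator vector of $\C_{\pi,j}$. The monomial $\prod_{l\in S}x_l(\pi)$ equals one precisely if $j$ is the last member of $S\cup\{j\}$. So if $w$ is exact of order $k$, then
\begin{equation}\label{moments}
\sum_\pi w_\pi\,g(x(\pi))=\E_\pi\big[g(x(\pi))\big]\qquad\text{for all polynomials $g$ of degree at most $k-1$,}
\end{equation}
where $\E_\pi$ refers to a uniform permutation.

\bigskip

\noindent{\bf Proof of Proposition \ref{pairing}.}
Let $j\in T$, $|T|\le k+1$ and $S=T\setminus\{j\}$. Reversal replaces each $x_l$ by $1-x_l$. Hence $s_{\overline w}(T,j)=\sum_\pi w_\pi g(x(\pi))$ with
\[
g(x)=\frac12\prod_{l\in S}x_l+\frac12\prod_{l\in S}(1-x_l).
\]
If $|S|=k$, the two terms of degree $k$ cancel because $k$ is odd. So $g$ always has degree at most $k-1$, and \eqref{moments} gives $s_{\overline w}(T,j)=1/|T|$.
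\EndProof

\noindent{\bf Proof of Proposition \ref{explicit}.}
Write $c_\pm=(1\pm c)/2$. For $c\in[0,1]$, $P_c$ is the law of the following random permutation. Give the players independent uniform labels in $[0,1]$. Those with a label below $c_-$ form $F$, those with a label above $c_+$ form $H$, and both groups are sorted by label. The remaining players stand between them in increasing order.

Let $j$ have rank $i$ in $T$, $|T|=t$, and condition on the label $p$ of $j$. If $p\notin[c_-,c_+]$, then $j$ is last in $T$ with probability $p^{t-1}$. Otherwise, the $i-1$ smaller members must avoid $H$ and the $t-i$ larger ones must lie in $F$. Integrating over $p$ gives $s_{P_c}(T,j)=1/t+g_{t,i}(c)$, where
\[
g_{t,i}(c)=c\,c_+^{\,i-1}c_-^{\,t-i}-\frac{c_+^t-c_-^t}{t}.
\]
This is an identity of polynomials, so it holds for all $c$. The degree of $g_{t,i}$ is at most $t$, and $g_{t,i}'(0)=2^{1-t}-2^{1-t}=0$.

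Reversing $P_c$ amounts to replacing $M\up$ by $M^\downarrow$ in \eqref{Pc}. This replaces $g_{t,i}(c)$ by $g_{t,t+1-i}(c)=-g_{t,i}(-c)$. Therefore $s_{\overline{P_c}}(T,j)-1/t$ is the odd part of $g_{t,i}$, which contains only powers $c^d$ with $d$ odd and $3\le d\le t$. The operation in \eqref{Wr} sends $c^d$ to $\prod_{h=1}^r(1-d/(2h+1))$. It preserves constants and annihilates $c^3,c^5,\ldots,c^{2r+1}$. Thus $e_r(t,i)$ depends only on $r,t,i$ and vanishes for $t\le2r+2$. For $t=2r+3$ only the coefficient of $c^t$ contributes. This coefficient is $2^{1-t}((-1)^{t-i}-1/t)$, which is the same for all odd $i$.

Each of $c\,c_+^{\,i-1}c_-^{\,t-i}$, $c_+^t$ and $c_-^t$ is a product of $t$ linear factors whose slopes and values at $c=1$ lie in $[-1,1]$. By the product rule, applying $(c\,d/dc)^h$ to such a product gives at most $t^h$ in absolute value at $c=1$. Applying this to $g_{t,i}$ and $g_{t,t+1-i}$ yields $|e_r(t,i)|\le(1+2/t)\prod_{h=1}^r(1+t/(2h+1))$. Since $e_r(1,1)=0$, this proves \eqref{error bound}.

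Finally, \eqref{Wr} takes at most $r$ derivatives at $c=1$, so the terms of \eqref{Pc} with $|F|+|H|>r$ drop out. The terms with $|F|+|H|=i$ contain at most $(i+1)q^i$ permutations, and pairing at most doubles this number.
\EndProof

\noindent{\bf Proof of Proposition \ref{lower}.}
Fix $j$. Under a uniform permutation, $x(\pi)$ takes every value in the cube with positive probability. Let $w$ be exact of order $2m+1$, and let $g$ be a multilinear polynomial of degree at most $m$ that vanishes at all $x(\pi)$ with $w_\pi\ne0$. Applying \eqref{moments} to $g^2$ gives $g=0$. Hence $|w|$ is at least the dimension $\sum_{i\le m}\binom{q-1}i$ of the space of multilinear polynomials of degree at most $m$.

For order $2m+2$, fix a second player $l$, and let $g$ depend on the other $q-2$ variables. The same argument with $x_lg^2$ shows that at least $\sum_{i\le m}\binom{q-2}i$ permutations of $w$ have $x_l=1$. With $(1-x_l)g^2$ it gives the same bound for those with $x_l=0$.
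\EndProof

The upper bounds rest on two lemmas. A {\it filter} on a set $A$ is a real function $\lambda$ on the subsets of $A$. Let $|\lambda|$ be the size of its support, and put $\widehat\lambda(S)=\sum_{Y\supseteq S}\lambda(Y)$ for $S\subseteq A$. With $\delta_Y$ the unit mass at $Y$, we use four filters:
\begin{equation}\label{filters}
\begin{aligned}
&\delta_\emptyset, &\qquad \widehat\delta_\emptyset(S)&={\bf 1}\{S=\emptyset\},\\
&\alpha=\delta_A-\delta_\emptyset, & \widehat\alpha(S)&={\bf 1}\{|S|\ge1\},\\
&\beta^+=(|A|-1)\delta_A+\delta_\emptyset-\textstyle\sum_{a\in A}\delta_{A\setminus\{a\}}, & \widehat{\beta^+}(S)&=\max\{|S|-1,0\},\\
&\beta^-=\delta_A+(|A|-1)\delta_\emptyset-\textstyle\sum_{a\in A}\delta_{\{a\}}, & \widehat{\beta^-}(S)&={\bf 1}\{|S|\ge2\}.
\end{aligned}
\end{equation}
The filters $\beta^\pm$ use, within one block, the end layers that also appear in \cite{HuWang,UM}.

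\begin{lemma}\label{wrap}
Let $w$ be a weighting of $U$ of mass zero, and let $\lambda$ be a filter on a set $A$ disjoint from $U$. The weighting $w'=\sum_{Y\subseteq A}\lambda(Y)\;Y\up\,w\,(A\setminus Y)\up$ has mass zero and size at most $|\lambda||w|$. For $j\in T\subseteq U\cup A$,
\[
s_{w'}(T,j)=\widehat\lambda(T\cap A)\,s_w(T\cap U,j)\quad\text{if $j\in U$},\qquad s_{w'}(T,j)=0\quad\text{if $j\in A$.}
\]
\end{lemma}

\noindent{\bf Proof.}
A player $j\in U$ is last in $T$ if and only if $T\cap A\subseteq Y$ and $j$ is last in $T\cap U$. For $j\in A$ and fixed $Y$, the predecessors of $j$ do not depend on the permutation of $U$. So the share of $j$ is a multiple of the mass of $w$.
\EndProof

We say that $w'$ arises by {\it applying} $\lambda$ on $A$. For a pattern $\sigma$, set $d(\sigma)=\sum_l\lfloor\sigma_l/2\rfloor$.

\begin{lemma}\label{parallel}
Take $K$ blocks of size $b$. Let $k\ge2$, and let ${\cal J}$ be a family of $r$-subsets of $\{1,\ldots,K\}$.
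\begin{itemize}
\item[(a)] Let $v$ be a $k$-pure weighting of $r$ blocks whose shares vanish in every $k$-set that misses one of these blocks. For $J\in{\cal J}$, let $v^J$ be its copy on $A_J=\bigcup_{l\in J}A_l$ under the increasing bijection. There is a $k$-pure weighting of all $K$ blocks, of size at most $rK^{r-1}|v|$, whose shares in a $k$-set $T$ are those of $v^{J(T)}$ if $J(T)\in{\cal J}$, and zero otherwise.
\item[(b)] Let $\sigma$ be a pattern with $r$ entries and sum $k$, and let $z\in\R^k$ have sum zero. There is a $k$-pure weighting of size $O(K^{r-1}b^{d(\sigma)})$ whose shares in a $k$-set $T$, listed by rank, are $z$ if $T$ has pattern $\sigma$ and $J(T)\in{\cal J}$, and zero otherwise.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) An $r$-set intersects at most $rK^{r-1}$ sets of size $r$, including itself. A greedy coloring therefore splits ${\cal J}$ into at most $rK^{r-1}$ classes of pairwise disjoint sets. For a class $\{J_1,\ldots,J_p\}$, let $D$ be the set of players outside $A_{J_1}\cup\cdots\cup A_{J_p}$, and form
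\[
\sum_\pi v_\pi\;\pi^{J_1}\cdots\pi^{J_p}\,D\up,
\]
where $\pi^J$ is the copy of $\pi$ on $A_J$. This weighting has size $|v|$ and mass zero.

Let $1\le|T|\le k$. If $T$ meets $D$, its last member does not depend on $\pi$, so all shares vanish. Otherwise, let $i$ be the largest index such that $T$ meets $A_{J_i}$. The last member of $T$ is then the last member of $T\cap A_{J_i}$. By purity, all shares vanish unless $|T|=k$ and $T\subseteq A_{J_i}$. In that case they are the shares of $v^{J_i}$, which vanish unless $J(T)=J_i$. Summing over the classes proves (a).

(b) We construct $v$ on $r$ blocks and apply (a). Group the sets of pattern $\sigma$ according to their second, fourth, sixth, \ldots\ members within each block. This is the standard partition from the Graham--Pollak problem for hypergraphs; see Alon \cite{Alon}. There are at most $b^{d(\sigma)}$ groups. Within a group, each remaining member ranges freely over an interval bounded by fixed members or by the ends of its block. So the group consists of all sets with one member in each of $k$ non-empty intervals $I_1<\cdots<I_k$, the fixed members being singleton intervals.

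Fix a group and $i\in\{2,\ldots,k\}$. The weighting $I_1\up I_i\up-I_i\up I_1\up$ has mass zero, and its shares vanish in subsets of $I_1$ and in subsets of $I_i$. In a set with one member in each of the two, it gives $-1$ to the member in $I_1$ and $+1$ to the other. Apply $\alpha$ on each of the other $k-2$ intervals, and $\delta_\emptyset$ on the remaining players of the $r$ blocks. By Lemma \ref{wrap}, the result has size at most $2^{k-1}$, and its shares vanish unless $T$ meets all $k$ intervals. Thus it is $k$-pure. In the sets of the group it gives $-1$ to rank $1$, $+1$ to rank $i$ and zero to the other ranks, and it vanishes in all other $k$-sets.

Multiply by $z_i$, and sum over $i$ and over the groups. As $z_1=-\sum_{i\ge2}z_i$, this gives the required $v$, with $|v|\le(k-1)2^{k-1}b^{d(\sigma)}$.
\EndProof

\noindent{\bf Proof of Proposition \ref{completion}.}
By Proposition \ref{explicit}, $W_{m-1}$ is exact of order $k-1$ and has size $O(L^{3m-3})$. Let $\gamma$ be the common value of $e_{m-1}(k,i)$ for odd $i$, and put $w_0=W_{m-1}-\gamma G$. This weighting is again exact of order $k-1$.

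For a $k$-set $T$, list the errors $s_{w_0}(T,j)-1/k$ by rank. Since $G$ is regular, this vector $z^\sigma\in\R^k$ depends only on the pattern $\sigma$ of $T$. Its sum is zero, because $w_0$ has mass one. The lone member of a critical set is preceded by whole pairs, so its rank is odd. Hence, for critical $\sigma$, the vector $z^\sigma$ vanishes at the lone member.

There are $2^{k-1}$ patterns. For each $\sigma$ we construct a $k$-pure weighting $v_\sigma$ of size $O(L^{3m-1})$ with shares $z^\sigma$ in the sets of pattern $\sigma$ and zero in all other $k$-sets. Then $v=W_{m-1}-\sum_\sigma v_\sigma$ proves the claim.

\medskip

{\it Non-critical patterns.} Let $\sigma$ have $r$ entries, of which $o$ are odd, and let $d=d(\sigma)$. Then $2d+o=2m+1$. At most $d$ entries exceed $1$ and at most $o$ entries equal $1$, so $r\le d+o$. If $d\le m-1$, then
\[
r+2d\le3d+o=2m+1+d\le3m .
\]
If $d=m$, then $o=1$, and $r=m+1$ would force $\sigma$ to be critical. So $r\le m$, and again $r+2d\le3m$. Lemma \ref{parallel}(b), with $K=L$, $b=L^2$ and ${\cal J}$ the family of all $r$-sets, gives $v_\sigma$ of size $O(L^{r-1+2d})=O(L^{3m-1})$.

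\medskip

{\it Critical patterns, $m=1$.} Here $z^\sigma$ is a multiple of $(-1,1)$ on the pair. Take two blocks, ordered as in $\sigma$, and let $A$ be the one for the pair. The weighting $A\up-A^\downarrow$ is $2$-pure with shares $(-1,1)$ in every pair. Apply $\alpha$ on the other block, rescale, and use Lemma \ref{parallel}(a). The resulting size is $O(L)$.

\medskip

{\it Critical patterns, $m\ge2$.} First take two blocks $A<A'$ and a vector $y\in\R^4$ with sum zero. We claim that there is a $4$-pure weighting of $A\cup A'$ of size $O(L^3)$ with shares $y$ in the sets having two members in each block, and zero in all other $4$-sets.

To see this, cut $A\cup A'$ into $2L$ consecutive sub-blocks of size $L$. Whether a $4$-set has two members in $A$ is determined by its pattern $\sigma'$ and its index set with respect to the sub-blocks. Apply Lemma \ref{parallel}(b) to each of the eight patterns $\sigma'$, with the corresponding family of index sets, and add the results. If $\sigma'$ has $r'$ entries, then $r'+d(\sigma')\le4$, because $1+\lfloor s/2\rfloor\le s$ for $s\ge1$. So each part has size $O(L^3)$, as claimed.

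Now $z^\sigma$ has sum zero and is supported on the $m$ pairs. It is therefore a sum of $m-1$ vectors of sum zero, each supported on the first pair and one other pair. Fix one of these vectors, and take $m+1$ blocks corresponding to the entries of $\sigma$. Use the claim on the two blocks concerned. Then apply $\beta^+$ on each of the other $m-2$ blocks with entry $2$, and $\alpha$ on the block with entry $1$.

By Lemma \ref{wrap}, a non-zero share in $T$ requires $|T|\ge4+2(m-2)+1=k$. For $|T|=k$ it requires pattern $\sigma$, and then all filter factors equal $1$. The size is $O(L^3\cdot L^{2(m-2)})=O(L^{2m-1})$. Lemma \ref{parallel}(a), with all $(m+1)$-sets of blocks, multiplies the size by $O(L^m)$. Summing over the $m-1$ vectors gives $v_\sigma$.
\EndProof

\noindent{\bf Proof of Theorem \ref{main}.}
The lower bounds follow from Proposition \ref{lower}. By Proposition \ref{pairing}, it suffices to prove the upper bound for $k=2m+1$. Put $L=\lceil q^{1/3}\rceil$. Since $L^{3m}=q^m+O(q^{m-1/3})$ and surplus players can be deleted, we may assume $q=L^3$ with $L\ge k$. Take $L$ blocks of size $b=L^2$.

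Choose $m$ blocks. Let $A$ be the first of them, and let $M$ be the union of the $L-m$ blocks not chosen. Consider the following weighting of $A\cup M$:
\[
Z=(b-1)\,M\up A\up+A^\downarrow M\up-\sum_{a\in A}a\,M\up\,(A\setminus\{a\})\up .
\]
It has mass zero and size at most $b+2$. We compute its shares in sets $T$ with $|T|\le3$, writing $a<a'<a''$ for members of $A$.
\begin{itemize}
\item If $T\subseteq M$ or $T=\{a\}$, the last member is always the same, so all shares vanish.
\item Let $T\cap A=\{a\}$ and $T\cap M\ne\emptyset$. Then $a$ has share $(b-1)-(b-1)=0$, and the largest member of $T\cap M$ has share $1-1=0$. No other member is ever last.
\item If $T=\{a,a'\}$, then $a'$ has share $(b-1)-(b-1)=0$ and $a$ has share $1-1=0$.
\item If $T=\{a,a',l\}$ with $l\in M$, the shares of $a,a',l$ are $-1,0,1$.
\item If $T=\{a,a',a''\}$, the shares of $a,a',a''$ are $1,-1,0$.
\end{itemize}
So $Z$ is $3$-pure. Apply $\beta^+$ on each of the other $m-1$ chosen blocks. By Lemma \ref{wrap}, this gives a $k$-pure weighting of $\Q$ of size at most $(b+2)^m$. Its shares in $k$-sets vanish except in two cases. In a critical set whose pairs lie in the chosen blocks, the lone member has share $1$ and the smaller member of the first pair has share $-1$. In a set of pattern $(3,2,\ldots,2)$ on the chosen blocks, ranks $1$ and $2$ have shares $1$ and $-1$. All other shares in these sets are zero.

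Let $G$ be the sum of these weightings over all choices of $m$ blocks. Each set of the two kinds belongs to exactly one choice. Hence $G$ is regular and gives share $1$ to the lone member of every critical set. Proposition \ref{completion} now yields an exact weighting of size at most
\[
\binom Lm(L^2+2)^m+O(L^{3m-1})=\frac{q^m}{m!}+O(q^{m-1/3}).
\]
This proves the theorem.
\EndProof

For the last two proofs we work with flows. An {\it edge} of a set $U$ is a pair $(\C,j)$ with $\C\subseteq U$ and $j\in U\setminus\C$; it leads from $\C$ to $\C\cup\{j\}$. For a real function $f$ on the edges, define
\[
\partial f=\sum_{(\C,j)}f(\C,j)\,(\delta_{\C\cup\{j\}}-\delta_\C),\qquad
s_f(T,j)=\sum_{\C\supseteq T\setminus\{j\},\ j\notin\C}f(\C,j).
\]
For a weighting $w$ we have $s_{f_w}=s_w$.

\begin{lemma}\label{paths}
Let $f$ be a function on the edges of $\Q$ with $\partial f=\mu\,(\delta_\Q-\delta_\emptyset)$ for some $\mu\in\R$. Then $f=f_w$ for a weighting $w$ of mass $\mu$.
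\end{lemma}

\noindent{\bf Proof.}
The flow of the uniform weighting $u_\Q$ is positive on every edge. For large $t$, the function $f+tf_{u_\Q}$ is therefore a non-negative flow of value $\mu+t$ from $\emptyset$ to $\Q$ in an acyclic graph. It decomposes into directed paths from $\emptyset$ to $\Q$, and these paths are permutations. Subtract $tu_\Q$ from the weighting so obtained.
\EndProof

\noindent{\bf Proof of Proposition \ref{characterization}.}
For a single permutation, the marginal contributions of the players in ${\cal G}_l$ telescope to $\nu_l({\cal G}_l)-\nu_l(\emptyset)$, as in \cite[Proposition 4.4]{MW}. All weightings of mass one, including $u_\Q$, therefore give this total, which proves \eqref{recovery}.

Conversely, let a linear rule satisfy \eqref{recovery}. The partition into $\{j\}$ and its complement shows that $\widehat\phi_j=0$ whenever all differences $\nu(\C\cup\{j\})-\nu(\C)$ vanish. So $\widehat\phi_j$ is a linear combination of these differences, with coefficients $f(\C,j)$. The trivial partition gives $\sum_\C\partial f(\C)\nu(\C)=\nu(\Q)$ for all $\nu$ with $\nu(\emptyset)=0$. As the values of $\partial f$ sum to zero, $\partial f=\delta_\Q-\delta_\emptyset$, and Lemma \ref{paths} applies.
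\EndProof

\noindent{\bf Proof of Theorem \ref{evaluations}.}
The cost is subadditive, and ${\rm cost}(w)\le(q+1)|w|$. Reversal replaces coalitions by their complements, so pairing at most doubles the cost. Deleting players does not increase it, because every coalition needed afterwards is the restriction of one needed before. By Propositions \ref{pairing} and \ref{completion}, it thus suffices to take $k=2m+1$, $q=L^3$ and $b=L^2$, and to construct $G$ as in Proposition \ref{completion} with
\begin{equation}\label{goal}
{\rm cost}(G)\le\kappa\,\frac{L^{3m+3}}{(m+1)!}+O(L^{3m+2}).
\end{equation}
Here $\kappa=1$ for odd $m$ and $\kappa=2$ for even $m$.

\medskip

{\it One block.} On a block $A$, let $h^0$ be the flow of the permutation $A\up$. Let $h^-$ be the indicator of the edges $(\emptyset,a)$, and let $h^+$ be the indicator of the edges $(A\setminus\{a\},a)$, $a\in A$. With the filters \eqref{filters},
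\[
\partial h^0=\alpha,\qquad\partial h^+=\alpha+\beta^+,\qquad\partial h^-=\alpha-\beta^-.
\]
The shares of $j$ in $S\subseteq A$ under $h^0$, $h^+$ and $h^-$ are ${\bf 1}\{j=\max S\}$, $1$ and ${\bf 1}\{|S|=1\}$, respectively. All three equal $1$ if $|S|=1$. Put $\eta^+=h^+-h^0$ and $\eta^-=h^0-h^-$. Then $\partial\eta^\pm=\beta^\pm$, and the shares of $\eta^\pm$ vanish in singletons.

\medskip

{\it Products.} Filters on disjoint sets multiply as product measures. For an edge function $h$ on $A$ and a filter $\lambda$ on a disjoint set $A'$, let $h\otimes\lambda$ give the value $h(\C,j)\lambda(Y)$ to the edge $(\C\cup Y,j)$, where $\C\subseteq A$, $Y\subseteq A'$ and $j\in A\setminus\C$, and zero to all other edges. Then $\partial(h\otimes\lambda)=\partial h\otimes\lambda$. The share of $j$ in $T$ is $s_h(T\cap A,j)\widehat\lambda(T\cap A')$ for $j\in A$, and zero for $j\in A'$.

\medskip

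{\it The flow on $m+1$ blocks.} Fix $\varepsilon_0,\ldots,\varepsilon_m\in\{-1,0,1\}$ with sum zero, such that none is zero if $m$ is odd and exactly one is zero if $m$ is even. Choose $m+1$ blocks and number them $0,\ldots,m$ in increasing order. On block $i$, let $\alpha_i$ be the filter $\alpha$, and let $h_i$ be $h^-$, $h^0$ or $h^+$ according to the sign of $\varepsilon_i$. Let $(\beta_i,\eta_i)$ be $(\beta^+,\eta^+)$ if $\varepsilon_i\ge0$, and $(\beta^-,\eta^-)$ otherwise. Then $\partial h_i=\alpha_i+\varepsilon_i\beta_i$ and $\partial\eta_i=\beta_i$. With indices modulo $m+1$, define
\begin{equation}\label{cycle}
f=\sum_{i=0}^m\Big(h_i\otimes\bigotimes_{l\ne i}\beta_l\;-\;\eta_{i+1}\otimes\alpha_i\otimes\bigotimes_{l\ne i,i+1}\beta_l\Big).
\end{equation}
In $\partial f$ the terms containing $\alpha_i$ cancel, which leaves $\partial f=(\sum_i\varepsilon_i)\bigotimes_l\beta_l=0$.

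Extend $f$ by zero to all edges of $\Q$. Its shares then vanish in sets that are not contained in the chosen blocks. Either term with index $i$ in \eqref{cycle} has a non-zero share in $T$ only if $T$ has at least one member in block $i$ and at least two in every other chosen block. So $|T|\ge k$, and for $|T|=k$ the set is critical with its lone member in block $i$. This member receives share $1$ from the first term and $0$ from the second. The other shares depend only on pattern and rank.

Sum $f$ over all choices of $m+1$ blocks. By Lemma \ref{paths}, the sum is the flow of a weighting $G$. We have shown that $G$ is $k$-pure and regular, and that it gives share $1$ to the lone member of every critical set.

\medskip

{\it Counting coalitions.} The support $V_i$ of $\beta_i$ consists of $b+2$ subsets of block $i$. If $\varepsilon_i\ne0$, both ends of every edge of $h_i$ lie in $V_i$. So all first terms in \eqref{cycle} with $\varepsilon_i\ne0$ use only the same $(b+2)^{m+1}$ coalitions $Y_0\cup\cdots\cup Y_m$, $Y_l\in V_l$. For even $m$, the first term with $\varepsilon_i=0$ uses at most $(b+1)(b+2)^m$ further coalitions. The second terms use $O(b^m)$ coalitions, since $\alpha_i$ is supported on two sets. Hence
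\[
{\rm cost}(G)\le\binom L{m+1}\big(\kappa\,b^{m+1}+O(b^m)\big),
\]
which gives \eqref{goal}.
\EndProof

\end{document}
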